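\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\w}{\bm w}
\newcommand{\F}{\bm F}
\newcommand{\avg}[1]{\left\langle #1\right\rangle_N}

\begin{document}

\title{Side Effects of Training with Adam on Data\\ Near an Oblique Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data that concentrate near a subspace leave a model almost unconstrained in the normal directions. For linear regression trained by gradient descent, normal noise of size $\sigma$ in $N$ samples brings the normal derivative to order $1/(\sigma\sqrt N)$, whatever the orientation of the subspace. This paper asks what becomes of that law under Adam. For Gaussian data, a generic subspace, and any fixed hyperparameters in the usual range, we prove that the order is $1/(\sigma^2\sqrt N)$ when $\sigma\sqrt N$ is large, with an explicit Gaussian limit. The sample size needed to control the normal derivative thus rises from $\sigma^{-2}$ to $\sigma^{-4}$. When $\sigma\sqrt N$ stays bounded, the noise can drive the training loss to infinity. In codimension one we find the limiting probability of drawing such a sample. It is a Gaussian tail in $\sigma\sqrt N$, and it equals one half when $\sigma\sqrt N\to0$.
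\end{abstract}

\section{Introduction}

Many data sets lie close to a subspace $\mathcal M$ of the space $\R^d$ in which they are recorded. A model trained on them may later be evaluated away from $\mathcal M$, and its reliability there depends on its derivative normal to $\mathcal M$. He, Tsai and Ward \cite{HTW} studied this derivative for networks trained by gradient descent. If the data lie exactly in $\mathcal M$, the normal weights of the first layer never move, which can produce adversarial examples \cite{MYV}. If the $N$ samples carry normal noise of size $\sigma$, the normal derivative of a trained linear model is $O(1/(\sigma\sqrt N))$ \cite[Theorem 2.1]{HTW}. Noise therefore regularizes the model once $N\gg\sigma^{-2}$.

That analysis starts by rotating $\mathcal M$ onto coordinate axes \cite[Proposition 2.1]{HTW}, which costs nothing for gradient descent. Adam \cite{KB} normalizes each coordinate separately, so the rotation is not available for it. This raises three questions. How many noisy samples does Adam need to control the normal derivative? Does the answer depend on the orientation of $\mathcal M$? What happens when there are too few samples?

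We answer them for linear regression with Gaussian data. This is a favorable case for Adam: on the population, its mean update always decreases the risk (Proposition~\ref{prop:pop}). All the effects below come from the finiteness of the sample. Our results are as follows.
\begin{enumerate}
\item If $\mathcal M$ is in general position, $\sigma\to0$ and $\sigma\sqrt N\to\infty$, then the normal derivative reached by Adam, multiplied by $\sigma^2\sqrt N$, has a nondegenerate Gaussian limit (Theorem~\ref{thm:law}).
\item The normal derivative tends to zero if and only if $N\gg\sigma^{-4}$, and the excess risk tends to zero if and only if $N\gg\sigma^{-2}$ (Corollary~\ref{cor:samples}). For a coordinate subspace, the order $1/(\sigma\sqrt N)$ is recovered (Proposition~\ref{prop:aligned}).
\item If $\sigma\sqrt N\to\kappa<\infty$, a positive fraction of all samples make the training loss diverge, even for exactly linear labels and decaying step sizes (Theorem~\ref{thm:div}). In codimension one this fraction tends to $\Prob(N(0,1)>\kappa/\gamma)$ for an explicit $\gamma>0$.
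\end{enumerate}

The rest of this section fixes the setting and explains the mechanism. Section~\ref{sec:field} describes the mean update of Adam on a Gaussian sample. Section~\ref{sec:reg} treats the normal derivative and Section~\ref{sec:div} treats divergence. Section~\ref{sec:sum} is a summary, and the technical proofs are in the appendices.

\subsection{The basic setting}

Let $A\in\R^{d\times d_x}$ have rank $d_x<d$, let $\mathcal M$ be its range, and let the columns of $Q_y\in\R^{d\times d_y}$ be an orthonormal basis of $\mathcal M^\perp$. The data are
\begin{equation}\label{eq:data}
\bm x_i=Ax_i+\sigma Q_yy_i,\qquad g_i=\bm\mu^T\bm x_i-\nu\xi_i,\qquad i=1,\dots,N,
\end{equation}
where $\omega_i=(x_i,y_i,\xi_i)\sim N(0,I_{d+1})$ are independent, $\bm\mu\in\mathcal M$, $0<\sigma\le1$ and $\nu\ge0$. In particular the labels do not depend on $y_i$. We write $a_j^T$ and $q_j^T$ for the rows of $A$ and $Q_y$. Except in Proposition~\ref{prop:aligned}, we assume the following.

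\begin{assumption}\label{as:oblique}
The subspace is oblique: any two rows of $A$ are linearly independent.
\end{assumption}

For $d_x\ge2$ this holds for almost every orientation of $\mathcal M$. We put $\hat a_j=a_j/|a_j|$.

The model is $\bm x\mapsto\w^T\bm x$ and the training loss is $J(\w)=\frac1{2N}\sum_i(\w^T\bm x_i-g_i)^2$. Set
\[
w_x=A^T(\w-\bm\mu),\qquad w_y=Q_y^T\w,\qquad R(\w)=\tfrac12\left(|w_x|^2+\sigma^2|w_y|^2\right).
\]
Then $w_y$ is the normal derivative and $R$ is the excess risk on the distribution \eqref{eq:data}.

At step $t\ge1$, Adam draws $B$ indices independently and uniformly from $\{1,\dots,N\}$. Let $\bm G_t$ be the mean of $(\w_t^T\bm x_i-g_i)\bm x_i$ over these indices. With $\bm m_0=\bm v_0=0$, coordinatewise operations, and $0/0=0$,
\begin{equation}\label{eq:adam}
\begin{gathered}
\bm m_t=\beta_1\bm m_{t-1}+(1-\beta_1)\bm G_t,\qquad \bm v_t=\beta_2\bm v_{t-1}+(1-\beta_2)\bm G_t^2,\\
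\w_{t+1}=\w_t-\eta_t\bm h_t,\qquad \bm h_t=\frac{\bm m_t/(1-\beta_1^t)}{\epsilon+\sqrt{\bm v_t/(1-\beta_2^t)}}.
\end{gathered}
\end{equation}
We allow any $B\ge1$, $\epsilon\ge0$ and $0\le\beta_1<\sqrt{\beta_2}<1$, which includes the default values. The step sizes are deterministic and positive, with $\bar\eta=\sup_t\eta_t<\infty$ and $\tau_t=\sum_{s<t}\eta_s\to\infty$. We call them \emph{decaying} if also $\sum_t\eta_t^2<\infty$. Adam commutes with translations of $\w$, so we take $\bm\mu=0$ in all proofs.

\begin{notation}
We write $\avg{f}=\frac1N\sum_if(\omega_i)$, and $\Rightarrow$ denotes convergence in law. As $N\to\infty$, the noise level $\sigma=\sigma_N$ may vary, while $A,Q_y,\bm\mu,\nu,B,\beta_1,\beta_2,\epsilon$ are fixed. The symbols $O_P$ and $o_P$ refer to this limit. Outside Appendix~\ref{app:iter}, the positive constants $c,C$ do not depend on $N$, $\sigma$ or the sample.
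\end{notation}

\subsection{Warm up: a coordinatewise nonlinearity}

Gradient descent converges to the least squares solution $\w^*$. Since $(w_x^*,\sigma w_y^*)$ is the regression coefficient of $-\nu\xi$ on $(x,y)$,
\begin{equation}\label{eq:ols}
\sigma\sqrt N\,w_y^*\Rightarrow N(0,\nu^2I_{d_y}),\qquad R(\w^*)=O_P(1/N)
\end{equation}
for every sequence $\sigma_N$. The rest of this subsection is heuristic.

The normal equations read $\nabla R(\w^*)\approx-\nu\avg{\xi\bm x}$. The normal component of the left side is $\sigma^2w_y^*$. That of the right side has order $\sigma/\sqrt N$, because every $\bm x_i$ is within $O(\sigma)$ of $\mathcal M$. Now apply a nonlinear odd function to each coordinate of each sample gradient. An oblique subspace is not preserved by this operation, so the factor $\sigma$ on the right is lost, and $w_y$ has order $1/(\sigma^2\sqrt N)$.

Once $\sigma|w_y|$ exceeds $\nu$, the term $\sigma w_y^Ty_i$ replaces $\nu\xi_i$ as the main part of the residual. For $d_y=1$, the restoring force on $w_y$ is then proportional to $(\sigma+Z/\sqrt N)\,\sigma w_y$, where $Z$ is a function of the sample of order one. Reflecting the sample across $\mathcal M$ reverses the sign of $Z$. So for $\sigma\sqrt N\ll1$, the force should point outward for half of all samples.

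\section{The Adam vector field of a Gaussian sample}\label{sec:field}

For a real sequence $z=(z_0,z_1,\dots)$ and $e\ge0$, define
\[
\|z\|^2=(1-\beta_2)\sum_{k\ge0}\beta_2^kz_k^2,\qquad H_e(z)=\frac{(1-\beta_1)\sum_{k\ge0}\beta_1^kz_k}{e+\|z\|}.
\]
Since $\beta_1^2<\beta_2$, the Cauchy--Schwarz inequality bounds the numerator by $C_0\|z\|$ for a constant $C_0$. Hence
\begin{equation}\label{eq:lip}
|H_e(z)|\le C_0,\qquad |H_e(z)-H_{e'}(z')|\le2C_0\,\frac{\|z-z'\|+|e-e'|}{e+\|z\|}.
\end{equation}
Fix $\bar e>0$ and let $\Theta=\mathbb S^d\times\mathbb S^d\times[0,\bar e]$. For $\theta=(p,p',e)\in\Theta$ and independent random vectors $\omega_{kl}\in\R^{d+1}$, put
\begin{equation}\label{eq:z}
z_k=\frac1B\sum_{l=1}^B(p^T\omega_{kl})(p'^T\omega_{kl}),\qquad k\ge0.
\end{equation}
We denote $\E H_e(z)$ by $\Phi(\theta)$ when the $\omega_{kl}$ are standard Gaussian, and by $\Phi_N(\theta)$ when they are drawn uniformly from the sample.

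Let $p=p(\w)=(w_x,\sigma w_y,\nu)$ and $c_j=(a_j,\sigma q_j,0)$. The $i$-th residual is $p^T\omega_i$, and $[\bm x_i]_j=c_j^T\omega_i$. The stationary mean of $\bm h_t$, with the weights frozen at $\w$, is therefore the vector $\F(\w)$ with components
\begin{equation}\label{eq:F}
F_j(\w)=\Phi_N(\theta_j(\w)),\qquad \theta_j(\w)=\left(\frac p{|p|},\frac{c_j}{|c_j|},\frac\epsilon{|p||c_j|}\right).
\end{equation}
We use $\F$ in two cases: for $\nu>0$, and for $\nu=\epsilon=0$ with $p\ne0$. In both cases $\theta_j(\w)\in\Theta$ for a fixed $\bar e$.

\paragraph{Prior works related to Adam.}
The field $\F$ is, up to sign, the Adam vector field of Dereich and Jentzen \cite{DJ}. Its zeros need not be critical points of the loss. For a simple quadratic problem, \cite{DDJW} traces this bias to asymmetry of the data, and \cite{DDJ} bounds the bias by a multiple of $(1-\beta_2)/B$ for large $B$ on a class of strongly convex problems. These results concern a fixed problem. It is also known that adaptive methods leave the span of the data \cite{Wilson} and that their implicit bias changes under rotations \cite{DCW,Singh}. We need to know how $\F$ fluctuates with the sample, to a precision that survives division by the vanishing curvature $\sigma^2$.

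\subsection{The population field and its fluctuation}

\begin{proposition}\label{prop:clt}
The function $\Phi$ is smooth on $\Theta$. With Gaussian $\omega_{kl}$ in \eqref{eq:z}, let
\[
\psi_\theta(\omega)=B\sum_{k\ge0}\big(\E[H_e(z)\mid\omega_{k1}=\omega]-\Phi(\theta)\big).
\]
Then, uniformly on $\Theta$,
\[
\mathbb G_N(\theta):=\sqrt N\,(\Phi_N(\theta)-\Phi(\theta))=\sqrt N\avg{\psi_\theta}+o_P(1),
\]
and $\theta\mapsto\sqrt N\avg{\psi_\theta}$ converges in law in $C(\Theta)$ to a centered Gaussian process.
\end{proposition}

The proof is in Appendix~\ref{app:clt}. It follows that $\sup_\Theta|\mathbb G_N|=O_P(1)$ and that
\begin{equation}\label{eq:equi}
\sup_{|\theta-\theta'|\le r_N}|\mathbb G_N(\theta)-\mathbb G_N(\theta')|=o_P(1)\qquad\text{whenever } r_N=o_P(1).
\end{equation}

\begin{proposition}\label{prop:pop}
We have $\Phi(p,p',e)=\rho\,\lambda(\rho,e)$ with $\rho=p^Tp'$. The function $\lambda$ is continuous and positive on $[-1,1]\times[0,\bar e]$, and smooth for $|\rho|<1$. Moreover,
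\begin{equation}\label{eq:lambda}
\lambda(0,e)=B(1-\beta_1)\sum_{k\ge0}\beta_1^k\,\E\frac{z_k^2}{e+\|z\|},\qquad\text{where } p\perp p'.
\end{equation}
\end{proposition}

\begin{proof}
By rotation invariance, $\Phi$ depends only on $(\rho,e)$. It is continuous in these variables, and smooth for $|\rho|<1$. Write $z_k=\alpha^T\alpha'/B$, where $\alpha,\alpha'\in\R^B$ have entries $p^T\omega_{kl}$ and $p'^T\omega_{kl}$. For $|\rho|<1$ their joint density is proportional to
\[
\exp\left(-\frac{|\alpha|^2+|\alpha'|^2}{2(1-\rho^2)}+\frac{B\rho z_k}{1-\rho^2}\right).
\]
The reflection $\alpha\mapsto-\alpha$ shows that $\E[z_k\mid|z_k|]=|z_k|\tanh\big(B\rho|z_k|/(1-\rho^2)\big)$. Conditioning on all the $|z_k|$ gives
\[
\Phi=(1-\beta_1)\sum_k\beta_1^k\,\E\left[\frac{|z_k|}{e+\|z\|}\tanh\frac{B\rho|z_k|}{1-\rho^2}\right],
\]
which has the sign of $\rho$. For $\rho=\pm1$, every $z_k$ has the sign of $\rho$, and so does $\Phi$. Finally, divide by $\rho$ and let $\rho\to0$. Since $|z_k|/\|z\|\le C\beta_2^{-k/2}$, dominated convergence gives \eqref{eq:lambda}, which is positive.
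\end{proof}

Observe that $p^Tc_j=\partial_jR$, because $\nabla R=Aw_x+\sigma^2Q_yw_y$. Let $(\rho_j,e_j)$ be the values of $(\rho,e)$ at $\theta_j(\w)$. The two propositions give the decomposition
\begin{equation}\label{eq:dec}
\F=D^{-1}\left(\bm n+\frac{\bm\zeta}{\sqrt N}\right),\qquad \bm n=\frac{\nabla R}{|p|},\quad D=\operatorname{diag}\left(\frac{|c_j|}{\lambda(\rho_j,e_j)}\right),\quad \zeta_j=D_{jj}\,\mathbb G_N(\theta_j).
\end{equation}
We shall use the bounds
\begin{equation}\label{eq:bounds}
c\le D_{jj}\le C,\qquad M_N:=\sup_{\w}|\bm\zeta(\w)|=O_P(1),\qquad |\nabla R|\ge c|w_x|,\qquad |\nabla R|\ge c\sigma\sqrt R.
\end{equation}

\subsection{The normal component of the fluctuation}

Let $p\perp p'$. Each $z_k$ is then symmetric, so only the $k$-th term of the numerator of $H_e(z)$ contributes to $\E[H_e(z)\mid\omega_{k1}]$. Thus $\psi_\theta(\omega)=\lambda(0,e)\,\chi_e\big((p^T\omega)(p'^T\omega)\big)$, where
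\begin{equation}\label{eq:chi}
\chi_e(s)=\frac{B(1-\beta_1)}{\lambda(0,e)}\sum_{k\ge0}\beta_1^k\,\E\frac{\bar z_s}{e+\sqrt{V_k+(1-\beta_2)\beta_2^k\bar z_s^2}}.
\end{equation}
Here $V_k=(1-\beta_2)\sum_{l\ne k}\beta_2^lz_l^2$ and $\bar z_s=(s+\Pi)/B$, and $\Pi$ is an independent sum of $B-1$ products of two independent standard normal variables. The function $\chi_e$ is odd, continuous and strictly increasing. It is bounded because $\beta_1<\sqrt{\beta_2}$. It plays the role of the nonlinearity in the warm up.

Define
\begin{equation}\label{eq:Psi}
\Psi_e(x)=\sum_{j=1}^d|a_j|\,\chi_{e/|a_j|}(\hat a_j^Tx)\,q_j\in\R^{d_y},\qquad \Gamma_e=\E\left[\Psi_e(\xi x)\Psi_e(\xi x)^T\right].
\end{equation}
If each $\chi$ were the identity, $\Psi_e(x)$ would be $Q_y^TAx=0$.

Suppose that $\sigma\to0$, and let $e\ge0$ be fixed. By Proposition~\ref{prop:clt} and \eqref{eq:equi},
\begin{equation}\label{eq:local}
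Q_y^T\bm\zeta(\w)=\sqrt N\avg{\Psi_e\big((u^Ty+s\xi)\,x\big)}+o_P(1),
\end{equation}
uniformly over points $\w$ and unit vectors $(0,u,s)$ for which $p/|p|=(0,u,s)+o_P(1)$ and $\epsilon/|p|=e+o_P(1)$ uniformly.

\begin{lemma}\label{lem:nondeg}
For every $e\ge0$, the matrix $\Gamma_e$ is positive definite.
\end{lemma}

\begin{proof}
If $u^T\Gamma_eu=0$, then $u^T\Psi_e\equiv0$ by continuity. Letting $x$ tend to infinity along rays gives
\[
\sum_j(q_j^Tu)\,|a_j|\,\chi_{e/|a_j|}(+\infty)\operatorname{sign}(a_j^Tx)=0\qquad\text{for all }x.
\]
The hyperplanes $a_j^\perp$ are distinct by Assumption~\ref{as:oblique}. Crossing $a_j^\perp$ at a point on no other hyperplane changes only the $j$-th term. Hence $q_j^Tu=0$ for all $j$, and $u=0$.
\end{proof}

The next proposition, proved in Appendix~\ref{app:size}, gives the size of $\Gamma_0$ when $\beta_2$ is near one.

\begin{proposition}\label{prop:size}
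For fixed $\beta_1$ and $B$,
\[
\lim_{\beta_2\to1}\frac{B^2}{(1-\beta_2)^2}\,\Gamma_0=\frac{45}2\sum_{j,k=1}^d\frac{(a_j^Ta_k)^3}{|a_j|^2|a_k|^2}\,q_jq_k^T.
\]
\end{proposition}

\paragraph{An example.}
Let $\mathcal M\subset\R^3$ be the plane orthogonal to $(1,1,1)$, with unit covariance on $\mathcal M$. Then $|a_j|^2=2/3$, $a_j^Ta_k=-1/3$ for $j\ne k$, and $q_j=1/\sqrt3$. The double sum equals $1/2$, so $\sqrt{\Gamma_0}\sim\frac{3\sqrt5}2\,(1-\beta_2)/B$.

\subsection{From the field to the iterates}

We use a version of the ODE method of stochastic approximation \cite{KY} that does not assume bounded iterates. Fix a sample with $N>d$, outside a null set, and let $\F$ be its field \eqref{eq:F}. We allow Adam to be run with other labels $g_i'$ and another parameter $\epsilon'$, and we put $\iota=|\epsilon'-\epsilon|+\max_i|g_i'-g_i|$. Probabilities in this subsection are over the mini-batches.

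\begin{lemma}\label{lem:ode}
Let $\Omega\subset\R^d$ be closed, with $\inf_\Omega|p|>0$. Let $U$ be a Lipschitz function on $\R^d$ with bounded second derivatives within some positive distance of $\Omega$, and let $\delta>0$. Call a time $s$ good if
\begin{equation}\label{eq:good}
\Big|U(\w_t)-U(\w_s)+\sum_{r=s}^{t-1}\eta_r\,(\nabla U^T\F)(\w_r)\Big|\le\delta\,(1+\tau_t-\tau_s)
\end{equation}
for all $t>s$ such that $\w_s,\dots,\w_{t-1}\in\Omega$. There is $\iota_0>0$ such that the following hold for $\iota\le\iota_0$.
\begin{enumerate}
\item For decaying step sizes, almost surely all large times are good.
\item The probability that a given time $s$ is good tends to $1$ as $\bar\eta\to0$, uniformly in $s$, $\w_1$, $g'$, $\epsilon'$ and the step sizes.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:iter}.

\begin{corollary}\label{cor:trap}
In Lemma~\ref{lem:ode}, let $\Omega=\Omega'\cap\{U\ge b\}$ and suppose that $\nabla U^T\F\ge a>\delta$ on $\Omega$. For decaying step sizes and $\iota\le\iota_0$, almost every trajectory that eventually stays in $\Omega'$ satisfies $\limsup_tU(\w_t)\le b+\delta$. If $\iota=0$, it satisfies $\limsup_tU(\w_t)\le b$.
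\end{corollary}

\begin{proof}
By \eqref{eq:good}, a trajectory that stayed in $\Omega$ would have $U\to-\infty$, which is impossible. Each late visit to $\Omega$ thus starts at a level $b+o(1)$, and $U$ rises by at most $\delta$ during the visit. If $\iota=0$, we may let $\delta\to0$.
\end{proof}

\section{Regularization effect of noise under Adam}\label{sec:reg}

In this section $\nu>0$, the step sizes are decaying, and $\w_1$ is arbitrary. The step sizes and $\w_1$ may depend on $N$.

\subsection{The limit law when $\sigma\sqrt N$ is large}

Let $Z_N=\sqrt N\avg{\Psi_{\epsilon/\nu}(\xi x)}$. By the central limit theorem, $Z_N\Rightarrow N(0,\Gamma_{\epsilon/\nu})$, and this law is nondegenerate by Lemma~\ref{lem:nondeg}. The following theorem is the counterpart of \eqref{eq:ols}.

\begin{theorem}\label{thm:law}
If $\sigma\to0$ and $\sigma\sqrt N\to\infty$, then
\[
\limsup_{t\to\infty}\left|\sigma^2\sqrt N\,w_{y,t}+\nu Z_N\right|=o_P(1),\qquad
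\limsup_{t\to\infty}\left|\sigma^2N\,R(\w_t)-\tfrac12\nu^2|Z_N|^2\right|=o_P(1).
\]
\end{theorem}

\begin{proof}
Let $\bm\zeta^0=\bm\zeta(0)$, and define $\bar\w$ by $\nabla R(\bar\w)=-\nu N^{-1/2}\bm\zeta^0$. By \eqref{eq:local} with $(u,s)=(0,1)$, we have $Q_y^T\bm\zeta^0=Z_N+o_P(1)$. Hence
\begin{equation}\label{eq:wbar}
\sigma^2\sqrt N\,\bar w_y=-\nu Z_N+o_P(1),\qquad \bar w_x=O_P(N^{-1/2}).
\end{equation}
We use the Lyapunov function $U(\w)=\sqrt{R(\w-\bar\w)}$. Put $\bm r=\nabla R(\w-\bar\w)$ and $\bm\Delta=|p|\bm\zeta-\nu\bm\zeta^0$. Then \eqref{eq:dec} and \eqref{eq:bounds} give
\[
|p|\,D\F=\bm r+N^{-1/2}\bm\Delta,\qquad \nabla U=\frac{\bm r}{2U},\qquad |\bm r|\ge c\sigma U.
\]
Let $\mathcal K=\{\w:|\bm r|\le C_1N^{-1/2}|\bm\Delta|\}$. If the constant $C_1$ is large enough, then
\begin{equation}\label{eq:out}
\nabla U^T\F\ge\frac{c|\bm r|^2}{U|p|}\ge\frac{c\sigma^2U}{|p|}\qquad\text{outside }\mathcal K.
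\end{equation}

Next we show that $\mathcal K$ is small. We have $|\bm\Delta|\le2M_N|p|$, so $|\nabla R|\le CM_NN^{-1/2}|p|$ on $\mathcal K$. By \eqref{eq:bounds},
\[
\sqrt R\le\frac{CM_N}{\sigma\sqrt N}\sqrt{\nu^2+2R}\qquad\text{on }\mathcal K.
\]
Since $\sigma\sqrt N\to\infty$, it follows that $\sup_{\mathcal K}R=o_P(1)$. Thus $\theta_j(\w)-\theta_j(0)=o_P(1)$ uniformly on $\mathcal K$. By \eqref{eq:equi} and the continuity of $\lambda$, we obtain $\sup_{\mathcal K}|\bm\Delta|=o_P(1)$. The definition of $\mathcal K$ now gives
\[
b:=\sup_{\mathcal K}U\le\frac C\sigma\sup_{\mathcal K}|\bm r|=o_P\left(\frac1{\sigma\sqrt N}\right).
\]

Fix a sample with $b<\infty$, and let $b'>b$. Since $|p|\le|p(\bar\w)|+\sqrt2\,U$, the right side of \eqref{eq:out} has a positive lower bound on $\{U\ge b'\}$. Corollary~\ref{cor:trap}, with $b'\downarrow b$, gives $\limsup_tU(\w_t)\le b$ almost surely. Finally,
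\[
\sigma|w_y-\bar w_y|\le\sqrt2\,U(\w),\qquad \big|\sqrt{R(\w)}-\sqrt{R(\bar\w)}\big|\le U(\w),
\]
so both claims follow from \eqref{eq:wbar}.
\end{proof}

The excess risk of Adam thus has order $1/(\sigma^2N)$, against $1/N$ for least squares. The loss is a factor of the order of the condition number of the data covariance, and it is visible on the training distribution itself.

\subsection{The number of samples needed}

\begin{theorem}\label{thm:small}
If $\sigma\sqrt N$ is bounded, then for every sequence $r_N\to0$,
\[
\Prob\Big(\limsup_{t\to\infty}\sigma|w_{y,t}|<r_N\Big)\to0.
\]
\end{theorem}

\begin{proof}
We may assume $0<r_N\le1$. On the event in question, the trajectory eventually stays in $\Omega'=\{\sigma|w_y|\le r_N\}$. For $U=|w_x|$, \eqref{eq:dec} gives
\[
\nabla U^T\F\ge\frac{c|w_x|}{|w_x|+1+\nu}-C\sigma-\frac{CM_N}{\sqrt N}\qquad\text{on }\Omega'\cap\{w_x\ne0\}.
\]
Let $b=C_2(1+M_N)/\sqrt N$ with $C_2$ large. With probability tending to one, $b\le1$, and then the right side has a positive lower bound for $|w_x|\ge b$. By Corollary~\ref{cor:trap}, the trajectory eventually stays in the bounded set $\Omega=\Omega'\cap\{|w_x|\le2b\}$.

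Uniformly on $\Omega$, we have
\[
\bm n=O_P(N^{-1/2}),\qquad |Q_y^T\bm n|\le\sigma r_N/\nu=o(N^{-1/2}),\qquad D(0)D^{-1}=I+o_P(1).
\]
By \eqref{eq:dec} and \eqref{eq:local}, therefore, $\sqrt N\,Q_y^TD(0)\F=Z_N+o_P(1)$ uniformly on $\Omega$. The limit law of $Z_N$ has no atom at zero. So with probability tending to one, the linear function $U_1(\w)=Z_N^TQ_y^TD(0)\w$ satisfies
\[
\nabla U_1^T\F\ge\frac{|Z_N|^2}{2\sqrt N}>0\qquad\text{on }\Omega.
\]
By Lemma~\ref{lem:ode}, $U_1\to-\infty$ along almost every trajectory that stays in $\Omega$. This is impossible because $\Omega$ is bounded.
\end{proof}

\begin{corollary}\label{cor:samples}
Let $\sigma\to0$ as $N\to\infty$. Then
\begin{enumerate}
\item $\limsup_t|w_{y,t}|\to0$ in probability if and only if $\sigma^4N\to\infty$;
\item $\limsup_tR(\w_t)\to0$ in probability if and only if $\sigma^2N\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
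Passing to subsequences, we may assume that $\sigma\sqrt N$ tends to infinity or is bounded. In the first case both claims follow from Theorem~\ref{thm:law} and Lemma~\ref{lem:nondeg}. In the second case, Theorem~\ref{thm:small} shows that neither quantity tends to zero in probability.
\end{proof}

By \eqref{eq:ols}, the corresponding conditions for gradient descent are $\sigma^2N\to\infty$ and $N\to\infty$.

\subsection{The role of the orientation}

The additional factor $1/\sigma$ disappears if the same data are first rotated so that $\mathcal M$ is spanned by coordinate axes.

\begin{proposition}\label{prop:aligned}
Suppose that $\epsilon=0$ and that the columns of $Q_y$ are the last $d_y$ coordinate vectors. For every sequence $\sigma_N\in(0,1]$, we have $\limsup_t|w_{y,t}|=O_P\big(1/(\sigma\sqrt N)\big)$.
\end{proposition}

\begin{proof}
Propositions~\ref{prop:clt} and~\ref{prop:pop} and Lemma~\ref{lem:ode} do not use Assumption~\ref{as:oblique}. We have $F_j=\rho_j\lambda(\rho_j,0)+N^{-1/2}\mathbb G_N(\theta_j)$, with $\rho_j=\hat a_j^Tw_x/|p|$ for $j\le d_x$ and $\rho_j=\sigma[\w]_j/|p|$ for $j>d_x$. The length of the vector $(\rho_j)$ is comparable to $\sqrt R/|p|$.

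Let $U=(|w_x|^2+\sigma|w_y|^2)^{1/2}$. Then $U\partial_jU$ equals $|a_j||p|\rho_j$ for $j\le d_x$ and $|p|\rho_j$ for $j>d_x$. Hence
\[
U\,\nabla U^T\F\ge\frac{cR}{|p|}-C\sqrt{R/N}\,\sup_\Theta|\mathbb G_N|.
\]
Let $b=C_3(1+\sup_\Theta|\mathbb G_N|)/\sqrt N$ with $C_3$ large. If $b\le1$, the right side is at least $cR/(2|p|)$ for $\sqrt R\ge b$. Since $U^2\le2R/\sigma$, the function $\nabla U^T\F$ has a positive lower bound on $\{U\ge b\sqrt{2/\sigma}\}$. Corollary~\ref{cor:trap} gives $\limsup_t|w_{y,t}|\le\sqrt2\,b/\sigma$.
\end{proof}

\section{Divergence caused by noise}\label{sec:div}

We now let $\sigma\sqrt N\to\kappa\in[0,\infty)$ and classify the inputs $\bm x_1,\dots,\bm x_N$. In this section the labels and $\epsilon$ are arbitrary, and
\[
\iota=\epsilon+\max_i|g_i-\bm\mu^T\bm x_i|.
\]
\begin{itemize}
\item The inputs are \emph{stable} if, for all labels, all $\epsilon$, all $\w_1$ and all decaying step sizes, the iterates are almost surely bounded, and converge almost surely to $\bm\mu$ when $\iota=0$.
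\item The inputs are \emph{explosive from $\w_1$} if the probability, over the mini-batches, that
\[
\liminf_{t\to\infty}J(\w_t)/\tau_t^2>0
\]
tends to one as $\iota+\bar\eta\to0$.
\end{itemize}
The two properties exclude each other. The second covers both constant and decaying step sizes.

Adam has a scaling symmetry. If $\w_1-\bm\mu$, all $g_i-\bm\mu^T\bm x_i$, $\epsilon$ and all $\eta_t$ are divided by $T>0$, then so is every $\w_t-\bm\mu$. Hence, for explosive inputs and any fixed labels, $\epsilon$ and step sizes, the loss of Adam started at $\bm\mu+T(\w_1-\bm\mu)$ diverges with probability tending to one as $T\to\infty$.

For unit vectors $u\in\R^{d_y}$, let $\mathcal Z_N(u)=\sqrt N\avg{\Psi_0((u^Ty)x)}$. By Proposition~\ref{prop:clt}, $\mathcal Z_N$ converges in law, in the uniform norm, to a continuous centered Gaussian field $\mathcal Z$. Put
\[
\pi_+(\kappa)=\Prob\Big(\kappa+\min_{|u|=1}u^T\mathcal Z(u)>0\Big),\qquad
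\pi_-(\kappa)=\Prob\Big(\kappa+\max_{|u|=1}u^T\mathcal Z(u)<0\Big).
\]

\begin{theorem}\label{thm:div}
Let $\sigma\sqrt N\to\kappa\in[0,\infty)$. For Lebesgue almost every $\w_1\in\R^d$, the inputs are stable with probability at least $\pi_+(\kappa)-o(1)$, and explosive from $\w_1$ with probability at least $\pi_-(\kappa)-o(1)$. Moreover:
\begin{enumerate}
\item In every codimension, $\pi_-(\kappa)>0$ for all $\kappa$, and $\pi_+(\kappa)\to1$ as $\kappa\to\infty$.
\item If $d_y=1$ and $\gamma=\sqrt{\Gamma_0}$, then
\[
\Prob(\text{explosive from }\w_1)\to\Prob\big(N(0,1)>\kappa/\gamma\big),\qquad
\Prob(\text{stable})\to\Prob\big(N(0,1)<\kappa/\gamma\big).
\]
For $\kappa=0$, both limits equal $1/2$, whatever the values of $\beta_1$, $\beta_2$ and $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\F$ be the field \eqref{eq:F} for $\nu=\epsilon=0$. It depends only on the inputs, and $\iota$ is the quantity in Lemma~\ref{lem:ode}. In this case $|p|=\sqrt{2R}$, so $\bm n=\nabla|p|$.

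\emph{Step 1: two Lyapunov functions.}
Let $D_0=\operatorname{diag}(|c_j|/\lambda(0,0))$. Since $\rho_j=n_j/|c_j|$, Proposition~\ref{prop:pop} gives $|D-D_0|\le C|\bm n|$. Define
\[
K=Q_y^TD_0Q_y,\qquad \tilde w_y=K^{-1}Q_y^TD_0\w,\qquad S(\w)=\left(\tilde w_y^TK\tilde w_y+|p|^2\right)^{1/2}.
\]
We have $|\tilde w_y-w_y|\le C|w_x|$, so $S$ is a norm with $c|\w|\le S\le C|\w|$. Its gradient is $(D_0Q_y\tilde w_y+|p|\bm n)/S$.

Let $u=\sigma w_y/|p|$, so that $|u|\le1$ and $Q_y^T\bm n=\sigma u$. From \eqref{eq:dec},
\begin{gather*}
c|\bm n|^2-CM_N^2/N\le\bm n^T\F\le C|\bm n|^2+CM_N^2/N,\\
\big|Q_y^TD_0\F-\sigma u-N^{-1/2}Q_y^T\bm\zeta\big|\le C|\bm n|^2+CM_N^2/N.
\end{gather*}
The weight $D_0$ was chosen to make the last error quadratic in $\bm n$. For a large constant $\Lambda$, the functions $U_\pm=\Lambda|p|\pm S$ therefore satisfy
\begin{equation}\label{eq:Upm}
\nabla U_\pm^T\F\ge\pm\frac{L(\w)}{\sqrt N}+|\bm n|^2-\frac{CM_N^2}N,\qquad
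L(\w)=\frac{\tilde w_y^T\big(\sigma\sqrt N\,u+Q_y^T\bm\zeta\big)}S,
\end{equation}
for all $\w\ne0$. Note that $\sup|L|=O_P(1)$.

Where $|\bm n|\ge N^{-1/5}$, the right side of \eqref{eq:Upm} is at least $N^{-2/5}-O_P(N^{-1/2})$. Where $|\bm n|<N^{-1/5}$, \eqref{eq:bounds} gives $|w_x|\le CN^{-1/5}|p|$. There $|p|=(1+o(1))\sigma|w_y|=o(|w_y|)$. With $\hat u=w_y/|w_y|$, it follows that
\[
\frac p{|p|}=(0,\hat u,0)+o(1),\qquad \frac{\tilde w_y}S=\frac{\hat u}{\sqrt{\hat u^TK\hat u}}+o(1).
\]
By \eqref{eq:local}, uniformly on this second region,
\[
L(\w)=\frac{\kappa+\hat u^T\mathcal Z_N(\hat u)}{\sqrt{\hat u^TK\hat u}}+o_P(1).
\]
Let $\mathcal A_N^\pm$ be the event that $\inf_{\w\ne0}\nabla U_\pm^T\F>0$. The portmanteau theorem now gives $\liminf_N\Prob(\mathcal A_N^\pm)\ge\pi_\pm(\kappa)$.

\emph{Step 2: stability on $\mathcal A_N^+$.}
The function $U_+$ is a norm. Corollary~\ref{cor:trap}, with $\Omega=\{U_+\ge1\}$, shows that the iterates are bounded if $\iota\le\iota_0$. The scaling symmetry removes the restriction on $\iota$. If $\iota=0$, we apply the corollary to $\{U_+\ge b\}$ for every $b>0$ and obtain $\w_t\to0$.

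\emph{Step 3: escape from a cone on $\mathcal A_N^-$.}
Let $W=-U_-=S-\Lambda|p|$, so that $\nabla W^T\F\le-a$ for some $a>0$. Fix $b>0$, and apply Lemma~\ref{lem:ode} to $W$ with $\Omega=\{W\ge b\}$ and $\delta<\min(a/2,b)$. If $s$ is good and $W(\w_s)\ge2b$, induction on $t$ gives
\[
W(\w_t)\ge b+\tfrac a2(\tau_t-\tau_s)\qquad\text{for all }t\ge s.
\]
Since $W\le C|\w|$ and the Hessian of $J$ is positive definite, this implies $\liminf_tJ(\w_t)/\tau_t^2>0$. Any deterministic time $s$ is good with probability tending to one as $\iota+\bar\eta\to0$.

\emph{Step 4: entering the cone.}
On $\{w_x\ne0\}$ consider the smooth field $\F^0$ with components
\[
F_j^0(\w)=\Phi\big((w_x/|w_x|,0,0),\,(\hat a_j,0,0),\,0\big).
\]
Along $\dot\w=-\F^0(\w)$, Proposition~\ref{prop:pop} gives $\frac d{d\tau}|w_x|\le-c$. The speed is bounded, so the solution reaches a point of $\{w_x=0\}$ in finite time. As $\F^0$ does not depend on $w_y$, the total change of $w_y$ depends only on the initial $w_x$. By Fubini's theorem, the end point is nonzero for almost every $\w_1$. Fix such a $\w_1$.

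As $N\to\infty$, the deterministic function $W$ converges locally uniformly, and its limit is positive at the end point. So there are $\tau^*,r,b>0$, independent of $N$, with two properties. First, the closed $r$-neighborhood $\Omega$ of the path $\w([0,\tau^*])$ avoids $\{w_x=0\}$. Second, $W\ge2b$ on the $r$-ball about $\w(\tau^*)$ for all large $N$. Proposition~\ref{prop:clt} gives $\sup_\Omega|\F-\F^0|=o_P(1)$.

Apply Lemma~\ref{lem:ode} on $\Omega$ to the $d$ coordinate functions, and suppose that time $1$ is good for each. As long as the iterates stay in $\Omega$ and $\tau_t\le\tau^*$, they follow the Euler scheme for $-\F^0$ with cumulative error at most
\[
(1+\tau^*)\Big(\sqrt d\,\delta+\sup_\Omega|\F-\F^0|\Big).
\]
If this error and $\bar\eta$ are below a threshold independent of $N$, the discrete Gr\"onwall inequality keeps $\w_t$ within $r/2$ of $\w(\tau_t)$. Then $W(\w_s)\ge2b$ at the last time $s$ with $\tau_s\le\tau^*$. Together with Step 3, this shows that the inputs are explosive from $\w_1$ on $\mathcal A_N^-$, outside an event of probability $o(1)$.

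\emph{Step 5: the probabilities.}
Since $\mathcal Z$ has bounded paths, $\pi_+(\kappa)\to1$ as $\kappa\to\infty$. If $d_y=1$, then $u\mathcal Z(u)=\mathcal Z(1)\sim N(0,\Gamma_0)$ for $u=\pm1$. Hence $\pi_-(\kappa)=\Prob(N(0,1)>\kappa/\gamma)=1-\pi_+(\kappa)$. The two properties exclude each other, so the lower bounds are limits.

It remains to show that $\pi_->0$ in every codimension. Let $\bar\Psi(x)=\E_\xi[\xi\Psi_0(\xi x)]$. This function has the form \eqref{eq:Psi}, with $\chi_0$ replaced by $s\mapsto\E[\xi\chi_0(\xi s)]$. The latter is odd and continuous, with a finite positive limit at $+\infty$. So $\E[\bar\Psi\bar\Psi^T]$ is positive definite, by the proof of Lemma~\ref{lem:nondeg}.

Realize $\mathcal Z(u)=\mathcal I\big(\Psi_0((u^Ty)x)\big)$, where $\mathcal I$ is an isonormal Gaussian process on $L^2$ of the law of $(x,y)$, applied entrywise. Put $\Xi=\mathcal I(\bar\Psi(x)y^T)$. The columns of $\Xi$ are independent with covariance $\E[\bar\Psi\bar\Psi^T]$, so $\Xi$ has full support. Since $\E_y[\Psi_0((u^Ty)x)\,y^T]=\bar\Psi(x)u^T$, the field $\mathcal Z(u)-\Xi u$ is uncorrelated with $\Xi$, and hence independent of it. Choose $\ell$ so that this field is bounded by $\ell$ with positive probability. With positive probability, $\Xi$ is also within distance $1$ of $-(\kappa+\ell+2)I$. Then $\kappa+u^T\mathcal Z(u)\le-1$ for all $u$.
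\end{proof}

\paragraph{Related work.}
Adam can fail to converge, or can diverge, on specially constructed objectives \cite{RKK,WK,Toint,Zhang}. In adaptive filtering, the signed regressor algorithm has long been known to be unstable for certain input sequences \cite{Sethares}; this is the closest precedent for the mechanism above. Theorem~\ref{thm:div} concerns a typical Gaussian sample, allows any fixed $\beta_2<1$ and $B$, and gives the probability of failure. We know of no earlier result of this kind, or of the kind of Theorem~\ref{thm:law}.

The theorem is compatible with the positive results. In \cite{Zhang}, $\beta_2$ is chosen after the problem, and $\gamma\to0$ as $\beta_2\to1$ by Proposition~\ref{prop:size}. The main theorem of \cite{DDJ} requires the loss of each single sample to be strongly convex, which is not the case in linear regression.

\section{Summary}\label{sec:sum}

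Under gradient descent, the sampling error of the gradient is almost tangent to the data subspace. Adam's coordinatewise normalization turns part of this error into the normal directions, where the curvature is only $\sigma^2$. For an oblique subspace, the sample size needed to control the normal derivative rises from $\sigma^{-2}$ to $\sigma^{-4}$. At $N\asymp\sigma^{-2}$ the same error competes with the restoring force, and the sample decides whether training is stable.

Our results concern a linear model, Gaussian inputs, fixed dimension, and mini-batches drawn with replacement. They describe the limit $t\to\infty$, and we have not estimated how long the effects take to appear. The scale $\sqrt{\Gamma_0}$ is $O((1-\beta_2)/B)$ as $\beta_2\to1$, so the effects call for data that are very close to the subspace. In codimension two or more, we have only bounds on the probability of divergence. Its exact value, and the extension to networks with trained hidden layers, remain open.

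\appendix

\section{Proofs for the vector field}

\subsection{Proof of Proposition~\ref{prop:clt}}\label{app:clt}

Let $z^m$ be the sequence \eqref{eq:z} with all terms of index $k\ge m$ set to zero. Put $\phi(\theta)=H_e(z)$ and $\phi^m(\theta)=H_e(z^m)$. Let $\mathcal H^s$ be the $L^2$ Sobolev space of integer order $s$ on $\Theta$. In Steps 1 and 2 the $\omega_{kl}$ are Gaussian.

\emph{Step 1: negative moments.}
Each $z_k$ is a Gaussian quadratic form with an eigenvalue of modulus $(1+|p^Tp'|)/(2B)\ge1/(2B)$. Conditioning on the other eigendirections gives
\begin{equation}\label{eq:ball}
\Prob(|z_k|\le r)\le C\sqrt r.
\end{equation}
For $k<m$, the function $z_k$ is Lipschitz in $(p,p')$ with constant $Y=2\max_{k<m,\,l}|\omega_{kl}|^2$. An $r^2$-net of $\mathbb S^d\times\mathbb S^d$ with $Cr^{-4d}$ points shows that, for $r\le1$,
\[
\Prob\Big(\inf_\theta\max_{k<m}|z_k|\le r\Big)\le\Prob(Y>1/r)+Cr^{-4d}\big(C\sqrt{2r}\big)^m.
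\]
So for every $q>0$ there is $m_0$ with $\E\sup_\theta\|z^{m_0}\|^{-q}<\infty$. Since $\|z^m\|$ increases with $m$, the same bound holds for all $m\ge m_0$.

\emph{Step 2: truncation.}
By \eqref{eq:lip}, the Cauchy--Schwarz inequality and Minkowski's inequality, for large $m$,
\begin{equation}\label{eq:trunc}
\E\sup_\theta|\phi-\phi^m|^2\le C\Big(\E\sup_\theta\|z-z^m\|^4\Big)^{1/2}\Big(\E\sup_\theta\|z^m\|^{-4}\Big)^{1/2}\le C\beta_2^m.
\end{equation}
The numerator of $\phi^m$ and the function $\|z^m\|^2$ are polynomials in $(p,p')$. They and their derivatives of any given order are bounded by a multiple of
\[
Y_*=\sum_{k,l}(\beta_1^k+\beta_2^k)(1+|\omega_{kl}|^4),
\]
which has all moments. Each derivative of $\phi^m$ is thus bounded by a fixed polynomial in $Y_*$ and $\sup_\theta\|z^m\|^{-1}$. By Step 1, $\E\|\phi^m\|_{\mathcal H^{2s}}^2$ is bounded for large $m$, for each $s$.

The interpolation inequality $\|f\|_{\mathcal H^s}^2\le C\|f\|_{L^2}\|f\|_{\mathcal H^{2s}}$ and \eqref{eq:trunc} give $\E\|\phi^{m+1}-\phi^m\|_{\mathcal H^s}^2\le C\beta_2^{m/2}$. Summing, for large $m$,
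\[
\varepsilon_m:=\big(\E\|\phi-\phi^m\|_{\mathcal H^s}^2\big)^{1/2}\le C\beta_2^{m/4}.
\]
In particular $\Phi=\E\phi$ belongs to every $\mathcal H^s$, and so it is smooth.

From now on fix $s=d+1$, so that $\mathcal H^s$ embeds in $C(\Theta)$. Since $\phi^k$ does not depend on $\omega_{k1}$, the $k$-th term of the series for $\psi$ has norm at most $B\varepsilon_k$ in $L^2(\mathcal H^s)$ for large $k$. The series therefore converges in that space. Let $\psi^m$ be defined in the same way from $\phi^m$. The norm of $\psi-\psi^m$ is at most $Bm\varepsilon_m+B\sum_{k\ge m}\varepsilon_k$, which tends to zero.

\emph{Step 3: reduction to a $U$-statistic.}
Take $m=\lceil\log^2N\rceil$ and $\ell=mB$. Let $\mathcal U_N$ be the mean of $\phi^m$ over all assignments of distinct sample points to its $\ell$ arguments. In the definition of $\Phi_N$, the first $\ell$ indices are distinct except with probability at most $\ell^2/N$. Given indices with this property, the first $\ell$ arguments are independent Gaussian vectors, and the later ones have Gaussian marginals. Nothing more was used in \eqref{eq:trunc}. Hence
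\[
\E\sup_\Theta|\Phi_N-\mathcal U_N|\le C\ell^2/N+C\beta_2^{m/2}=o(N^{-1/2}).
\]

\emph{Step 4: linearization.}
We use Hoeffding's decomposition \cite[Chapters 11--12]{vdV}. A symmetric square integrable kernel $f$ of $\ell$ independent, identically distributed arguments has canonical components $f_1,\dots,f_\ell$ with $\operatorname{Var}f=\sum_k\binom\ell k\E f_k^2$. Its $U$-statistic $\mathcal U$ satisfies
\[
\E\big(\mathcal U-\E f-\ell\avg{f_1}\big)^2=\sum_{k\ge2}\binom\ell k^2\binom Nk^{-1}\E f_k^2\le\frac{\ell^2}{N^2}\operatorname{Var}f.
\]
Apply this to the coordinates, in an orthonormal basis of $\mathcal H^s$, of the symmetrization of $\phi^m$. For this kernel $\ell f_1=\psi^m$, so
\[
\E\big\|\mathcal U_N-\E\phi^m-\avg{\psi^m}\big\|_{\mathcal H^s}^2\le C\ell^2/N^2.
\]
By Step 2, $\|\E\phi^m-\Phi\|_{\mathcal H^s}=o(N^{-1/2})$ and $N\,\E\|\avg{\psi^m-\psi}\|_{\mathcal H^s}^2\to0$. This proves the uniform expansion.

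Finally, the central limit theorem holds for independent, identically distributed, centered, square integrable elements of a separable Hilbert space \cite[Chapter 10]{LT}. Thus $\sqrt N\avg\psi$ converges in law in $\mathcal H^s$, and hence in $C(\Theta)$. \qed

\subsection{Proof of Proposition~\ref{prop:size}}\label{app:size}

Let $\delta=1-\beta_2\le1/2$. Constants in this proof do not depend on $\beta_2$.

We first bound negative moments uniformly. Group the $z_l^2$ into consecutive blocks of length $m$. Then $\|z\|^2$ is at least $\beta_2^m/m$ times a convex combination of the block sums. By \eqref{eq:ball}, a block sum has any given negative moment if $m$ is large. Jensen's inequality therefore bounds each negative moment of $\|z\|^2$ uniformly in $\beta_2$. The same holds for $V_k$, uniformly in $k$, because $V_k$ stochastically dominates $\beta_2\|z\|^2$.

As $\delta\to0$, both $\|z\|^2$ and $V_k$ tend to $\E z_0^2=1/B$ in $L^2$. Hence $\E V_k^{-3/2}\to B^{3/2}$, and \eqref{eq:lambda} gives $\lambda(0,0)\to\sqrt B$. In \eqref{eq:chi} we substitute
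\[
\frac{\bar z_s}{\sqrt{V_k+\delta\beta_2^k\bar z_s^2}}=\frac{\bar z_s}{V_k^{1/2}}-\frac{\delta\beta_2^k\bar z_s^3}{2V_k^{3/2}}+O\left(\frac{\delta^2|\bar z_s|^5}{V_k^{5/2}}\right).
\]
Since $\E\bar z_s=s/B$ and $\E\bar z_s^3=(s^3+3(B-1)s)/B^3$, we obtain
\[
\chi_0(s)=\alpha s-\frac{\delta\,(1+o(1))}{2B}\,s^3+O\big(\delta^2(1+|s|^5)\big)
\]
for some $\alpha$ independent of $s$. Linear terms do not contribute to $\Psi_0$, because $\sum_jq_ja_j^T=Q_y^TA=0$. With $\mathrm{He}_3(s)=s^3-3s$, it follows that
\[
\frac B\delta\,\Psi_0(\xi x)\to-\frac{\xi^3}2\sum_j|a_j|\,\mathrm{He}_3(\hat a_j^Tx)\,q_j\qquad\text{in }L^2.
\]
The claim follows from $\E\xi^6=15$ and $\E[\mathrm{He}_3(\hat a_j^Tx)\,\mathrm{He}_3(\hat a_k^Tx)]=6(\hat a_j^T\hat a_k)^3$. \qed

\section{Proofs for the iterates}\label{app:iter}

\subsection{Proof of Lemma~\ref{lem:ode}}

Constants here may depend on the sample, $\sigma$, $U$ and $\Omega$. Let $\Omega^r$ be the $r$-neighborhood of $\Omega$. Choose $r$ so small that $\nabla^2U$ is bounded and $|p|\ge p_0>0$ on $\Omega^r$. Multiplying $\nabla U$ by a cutoff gives a bounded Lipschitz field $\bm V$ that equals $\nabla U$ on $\Omega$ and vanishes outside $\Omega^{r/2}$. Put
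\[
X_t=\bm V(\w_t)^T\big(\bm h_t-\F(\w_t)\big),\qquad \tilde\eta_t=\sum_{k=1}^{t-1}\beta_2^{k/2}\eta_{t-k},
\]
with $X_t=0$ where $\bm V$ vanishes. We have $\tilde\eta_t\le C\bar\eta$, and $\tilde\eta_t\to0$ for decaying step sizes. Let $\mathcal F_t$ be generated by the first $t$ batches, and let it be trivial for $t\le0$.

Fix a coordinate $j$. Let $z_k=[\bm G_{t-k}]_j$ for $k<t$, and $z_k=0$ otherwise. Then
\[
[\bm h_t]_j=\frac{\sqrt{1-\beta_2^t}}{1-\beta_1^t}\,H_{\epsilon'\sqrt{1-\beta_2^t}}(z)=H_{\epsilon'}(z)+O(\beta_2^{t/2})
\]
by \eqref{eq:lip}. In particular $\bm h_t$ and $X_t$ are bounded. Once the steps are small, Taylor's formula bounds the left side of \eqref{eq:good} by
\begin{equation}\label{eq:taylor}
\Big|\sum_{k=s}^{t-1}\eta_kX_k\Big|+C\sum_{k=s}^{t-1}\eta_k^2.
\end{equation}

\emph{Step 1: the conditional mean.}
We claim that there are $m$ and $\iota_0>0$ such that
\begin{equation}\label{eq:cond}
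\big|\E[X_t\mid\mathcal F_{t-m}]\big|\le\delta/4\qquad\text{if }t\ge m,\quad\iota\le\iota_0,\quad\tilde\eta_t\le\iota_0.
\end{equation}
Let $\w^\circ=\w_{t-m+1}$, which is $\mathcal F_{t-m}$-measurable, and let $p^\circ=p(\w^\circ)$. Since the directions $\bm h_t$ are bounded,
\[
\sum_{k=0}^{t-1}\beta_2^{k/2}|\w_{t-k}-\w^\circ|\le C_m\tilde\eta_t\le C_m\iota_0.
\]
For small $\iota_0$, therefore, $X_t=0$ unless $\w^\circ\in\Omega^r$. So we may assume $|p^\circ|\ge p_0$.

For $k<m$, let $z_k^\circ$ be the mean of $(\omega_i^Tp^\circ)(c_j^T\omega_i)$ over batch $t-k$. For $k\ge m$, let $z_k^\circ=0$. Then
\[
\|z-z^\circ\|+|\epsilon'-\epsilon|\le\Delta|p^\circ|,\qquad \Delta=C\beta_2^{m/2}+C_m\iota_0.
\]
By \eqref{eq:lip},
\[
\big|[\bm h_t]_j-H_\epsilon(z^\circ)\big|\le C\Delta+2C_0\min\{1,\Delta|p^\circ|/\|z^\circ\|\}.
\]
The same comparison applies when $z$ is replaced by an infinite history frozen at any point $\w$ within $C_m\iota_0$ of $\w^\circ$. It bounds $|F_j(\w)-\E[H_\epsilon(z^\circ)\mid\mathcal F_{t-m}]|$ by the conditional mean of the same right side, uniformly in $\w$. Since $\bm V$ is Lipschitz, we conclude that
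\[
\big|\E[X_t\mid\mathcal F_{t-m}]\big|\le C\Delta+C\max_j\E\big[\min\{1,\Delta|p^\circ|/\|z^\circ\|\}\mid\mathcal F_{t-m}\big].
\]

For almost every sample, the $\omega_i$ span $\R^{d+1}$ and no $c_j^T\omega_i$ vanishes. Hence $\max_i|(\omega_i^Tp^\circ)(c_j^T\omega_i)|\ge c|p^\circ|$. A batch repeats a given maximizing index $B$ times with probability $N^{-B}$. So for $1\le k\le m$, we have $\|z^\circ\|\ge c\beta_2^{k/2}|p^\circ|$ except with conditional probability at most $(1-N^{-B})^k$. Thus
\[
\big|\E[X_t\mid\mathcal F_{t-m}]\big|\le C(1-N^{-B})^k+C\beta_2^{-k/2}\Delta.
\]
Choosing first $k$, then $m$, and then $\iota_0$ proves \eqref{eq:cond}.

\emph{Step 2: the martingale part.}
Along each residue class of $t$ modulo $m$, the variables $Y_t=X_t-\E[X_t\mid\mathcal F_{t-m}]$ are bounded martingale differences. For decaying step sizes, $\sum_t\eta_tY_t$ therefore converges almost surely. With \eqref{eq:taylor} and \eqref{eq:cond}, this proves the first assertion.

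For the second, fix $s$, a residue class and a sign. Let $\sum'$ run over the indices of that class in $[s,t)$. By Hoeffding's lemma, $\exp\big(\pm\vartheta\sum'\eta_kY_k-C\vartheta^2\sum'\eta_k^2\big)$ is a supermartingale for every $\vartheta>0$. Take $\vartheta=\delta/(4C\bar\eta)$. The maximal inequality for nonnegative supermartingales gives
\[
\Prob\left(\text{for some }t,\quad \pm{\textstyle\sum'}\eta_kY_k\ge\frac\delta{4m}+\frac\delta4{\textstyle\sum'}\eta_k\right)\le\exp\left(-\frac{\delta^2}{16Cm\bar\eta}\right).
\]
Outside these $2m$ events, \eqref{eq:taylor} is at most
\[
\frac\delta4+Cm\bar\eta+\Big(\frac\delta2+C\bar\eta\Big)(\tau_t-\tau_s),
\]
where $Cm\bar\eta$ accounts for the first $m$ steps. For small $\bar\eta$ this proves \eqref{eq:good}. \qed

\end{document}
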